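\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{scheme}{Scheme}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\qml}{q_{\mathrm{ML}}}
\newcommand{\qp}{q_{\mathrm{peel}}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Robust Gradient Descent beyond the Peeling Threshold:\\
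Fast and Stable Decoding of Randomly Signed LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-density parity-check (LDPC) codes over the reals, decoded by peeling, have been proposed for protecting distributed gradient descent against stragglers. For regular codes, peeling stalls well below the maximum-likelihood (ML) threshold. We show that over the reals an iterative decoder closes this gap. Fix $3\le l<r$, take any $(l,r)$-regular Tanner graph on $N$ variables with at most one cycle in each ball of logarithmic radius, and put independent random signs on its edges. For independent erasures at any fixed positive rate below the ML threshold, we prove that the erased columns of the parity-check matrix have least singular value $(\log N)^{-\alpha+o(1)}$ with high probability. The exponent $\alpha<1/2$ is explicit and depends only on $l$ and $r$. As a result, a linear message-passing decoder reaches relative error $\delta$ in $N(\log N)^{\alpha+o(1)}\log(2/\delta)$ arithmetic operations, and it amplifies noise by at most $(\log N)^{\alpha+o(1)}$. No decoder for these codes has a smaller noise exponent, and none succeeds above the threshold.
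\end{abstract}

\section{Introduction}

A distributed gradient computation is only as fast as the slowest worker that the master waits for. Erasure codes remove the need to wait: the workers compute the symbols of a codeword, and the master treats the late workers, or \emph{stragglers}, as erasures~\cite{Lee}. The master decodes once per gradient step, so decoding must be cheap. The symbols are real numbers of finite precision, so decoding must also be stable.

Maity, Rawat and Mazumdar~\cite{MRM} proposed to meet both requirements for least squares by encoding the second moment of the data with an LDPC code. Their master runs the peeling decoder and sets the unrecovered coordinates of the gradient to zero. Their analysis, for regular codes and independent stragglers, leaves two questions open.

The first is whether LDPC codes are in fact stable. This is one of the reasons given in~\cite{MRM} for preferring them to Vandermonde codes, but no bound is proved there. The second is whether fast decoding has to stop where peeling does. For the $(5,10)$-regular code, peeling stalls when about $34\%$ of the workers straggle, although the responses determine the gradient up to about $49.9\%$. As the degrees grow at a fixed rate, the first threshold tends to zero and the second tends to capacity.

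\paragraph{Our contributions.}
We answer both questions for $(l,r)$-regular codes with $3\le l<r$ and independent random signs. The Tanner graph may be any graph with at most one cycle in each ball of logarithmic radius. This includes almost all regular graphs and all those of logarithmic girth. Let $H$ be the parity-check matrix, let $E$ contain each of the $N$ workers independently with probability $q\in(0,1)$, and let $H_E$ consist of the columns indexed by $E$. For every fixed $q$ below the ML threshold $\qml$, we prove that with high probability
\begin{equation}\label{eq:alpha}
\smin(H_E)=(\log N)^{-\alpha+o(1)},\qquad
\alpha=\frac12\cdot\frac{\log(r-1)-\log(l-1)}{\log(r-1)+\log(l-1)}
\end{equation}
(Theorem~\ref{thm:main}). The exponent does not depend on $q$. In particular, it does not change at the peeling threshold. Above $\qml$, the kernel of $H_E$ has dimension linear in $N$.

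It follows that Chebyshev iteration on the parity checks decodes at every erasure rate below $\qml$, using $o(\sqrt{\log N})$ rounds of message passing per digit of accuracy (Theorem~\ref{thm:decode}). It amplifies worst-case noise by $(\log N)^{\alpha+o(1)}$, and no decoder for the code has a smaller exponent. In these statements the responses may be noisy, while the arithmetic at the master is taken to be exact. With this decoder, moment encoding has the same convergence bound as gradient descent without stragglers, plus a term for the decoding accuracy (Theorem~\ref{thm:gd}).

The proof has two parts. First, we show that a recursion for error variances on the Tanner graph has a small solution at every $q<\qml$, even if each step inflates the variances by a fixed factor. This gives a spectral gap on the covering tree. Second, we show that random signs carry such a gap from the covering tree to the finite graph. The second part does not need regularity (Proposition~\ref{prop:transfer}).

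\paragraph{Comparison with other relevant works.}
The number $\qml$ is the threshold given by the Maxwell construction for binary codes~\cite{MMU}. Between the two thresholds, the decoders we know of for regular codes use Gaussian elimination on a linear number of unknowns~\cite{BM,Boch} or a quadratic-time Krylov method~\cite{Wied}. Fast decoding near capacity has been obtained by changing the graph, either through irregular degrees~\cite{LMSS} or through spatial coupling~\cite{KRU}. We keep the graph and use the fact that a real symbol can be known approximately.

In coded computation, Ramamoorthy and Tang~\cite{RT} obtain the optimal recovery threshold with condition number $O(N^{s+5.5})$ against any $s$ stragglers, which is most useful for small $s$. Dense random codes are well conditioned against random stragglers; see~\cite{SJM} and the references there. They can be made fast by using blocks of logarithmic length, but their checks do not have bounded weight. For random signed LDPC codes, Guruswami, Manohar and Mosheiff~\cite{GMM} show that some codeword is polynomially close to a sparse vector. Adversarial stragglers can therefore force polynomial noise amplification, so some randomness of $E$ is necessary in~\eqref{eq:alpha}. Our upper bound on $\smin(H_E)$ uses their tree vector.

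The rank of sparse random matrices is well understood~\cite{BLS1,CGH}, but rank gives no useful bound on conditioning. Sharp singular value bounds are known for biregular matrices~\cite{BDH,GMM}, for random lifts of a fixed graph~\cite{BC}, and for independent entries when the degrees grow with $N$~\cite{DZ}. The matrix $H_E$ has bounded and fluctuating row degrees, and belongs to none of these classes.

Both parts of our proof build on earlier ideas. Without inflation, our recursion is the variance update of Gaussian belief propagation~\cite{WF}. It is also the recursion that Bordenave, Lelarge and Salez use for ranks and matchings~\cite{BLS1,BLS2}, and Lemma~\ref{lem:finite} adapts their zero-temperature argument. Lemma~\ref{lem:walks} is a weighted form of the walk counting that Mohanty, O'Donnell and Paredes~\cite{MOP} use for random signings of regular graphs.

\paragraph{Organization.}
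Section~\ref{sec:model} fixes the model and defines the two thresholds. Section~\ref{sec:main} gives the scheme and its analysis. Section~\ref{sec:num} evaluates the formulas for some standard codes. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering\small
\caption{List of notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
$k$, $N$ & Dimension of the model; number of workers and code length\\
$l$, $r$ & Degrees of the variable nodes and of the check nodes\\
$G$, $H$ & Encoding matrix; parity-check matrix\\
$E$, $S$ & Stragglers; responding workers\\
$q$ & Probability that a worker straggles\\
$\qp$, $\qml$ & Peeling threshold; ML threshold\\
$g$ & Radius within which the Tanner graph has at most one cycle\\
$D$, $T$ & Decoding iterations per step; number of gradient steps\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and background}\label{sec:model}

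We minimize $\Lc(\tv)=\frac12\|\mathbf{y}-X\tv\|^2$ over a closed convex set $\Theta\subset\R^k$. With $M=X^TX$ and $\bv=X^T\mathbf{y}$, the gradient is $\nabla\Lc(\tv)=M\tv-\bv$. Given $G\in\R^{N\times k}$, worker $i$ stores the $i$-th rows of $GM$ and $G\bv$. On receiving $\tv$, it computes the $i$-th symbol of $\cv=G\nabla\Lc(\tv)$. The master observes $\cv_S+\xiv$, where $S=[N]\setminus E$ and $\xiv$ is the error in the responses.

\begin{assumption}[Stragglers]\label{as:strag}
In each step, every worker belongs to $E$ with probability $q\in(0,1)$, independently of the other workers and of the code.
\end{assumption}

Norms are Euclidean or spectral, and logarithms are natural. We write $\smin(H_E)$ for the minimum of $\|H_E\zv\|$ over unit vectors $\zv$. The length $N$ is assumed to be sufficiently large. The positive constants $c$ and $C$, and those hidden in asymptotic notation, may depend on all the fixed parameters. They do not depend on $N$ or on the graph.

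\paragraph{Preliminary: Real LDPC codes.}
A Tanner graph is a simple bipartite graph whose vertices are \emph{variables} $i,j,\dots$ and \emph{checks} $a,b,\dots$. We write $\partial$ for the set of neighbors. Placing a number $H_{ai}$ on each edge gives a matrix $H$, and the code is $\ker H$. By a \emph{ball} we mean the induced subgraph on the vertices within a given distance of a center. A walk is \emph{non-backtracking} if no step reverses the preceding one.

\begin{assumption}[The code]\label{as:code}
Fix integers $3\le l<r$ and a constant $c_0>0$. The Tanner graph $\Tc$ has $N$ variables of degree $l$, and its checks have degree $r$. Every ball of radius $g=\lceil c_0\log N\rceil$ contains at most one cycle. The nonzero entries of $H$ are independent and uniform in $\{\pm1\}$.
\end{assumption}

For small $c_0$, a uniformly random $(l,r)$-regular graph satisfies the condition on balls with probability $1-o(1)$~\cite{BDH}. The condition passes to subgraphs. The code has rate at least $1-l/r$, and $\|H\|\le r$.

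\begin{lemma}\label{lem:few}
Under Assumption~\ref{as:code}, if $s=o(\log N)$, then the ball of radius $s$ is a tree for all but $N^{1-\Omega(1)}$ centers.
\end{lemma}

\begin{proof}
A ball of radius $s$ that is not a tree contains a cycle of length at most $2s+1$. Choose one vertex on each such cycle. The vertices chosen for distinct cycles are more than $g/2$ apart, since otherwise a ball of radius $g$ contains both cycles. So the balls of radius $\lfloor g/4\rfloor$ around them are disjoint. Each of these balls has $N^{\Omega(1)}$ vertices, because it has only one cycle and all degrees in $\Tc$ are at least three. Hence there are $N^{1-\Omega(1)}$ such cycles, and each is within distance $s$ of $N^{o(1)}$ vertices.
\end{proof}

\subsection{The peeling decoder of~\cite{MRM} and the two thresholds}

Peeling repeatedly finds a check with exactly one unknown variable and solves for it. Put $\psi(x)=1-(1-x)^{r-1}$. On a tree, the probability that a variable sends an erasure to a given check after $t$ rounds satisfies
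\begin{equation}\label{eq:de}
x_0=q,\qquad x_{t+1}=q\,\psi(x_t)^{l-1};
\end{equation}
see~\cite{MCT}. This sequence decreases to the largest fixed point $\bar x$ of the recursion. The limit is positive as soon as $q$ exceeds $\qp=\inf_{0<x\le1}x/\psi(x)^{l-1}$.

Let $Z_x$ be binomial with parameters $r$ and $x$, and define
\begin{equation}\label{eq:mu}
\mu(x)=\Ex[Z_x\mid Z_x\ge2]=\frac{r\,x\,\psi(x)}{\Pb[Z_x\ge2]},\qquad \mu(0)=2.
\end{equation}
When peeling stalls, $\mu(\bar x)$ is the average degree of the remaining checks. The conditional laws in~\eqref{eq:mu} form an exponential family, so $\mu$ increases strictly from $2$ to $r$. Let $x_*$ be the solution of $\mu(x_*)=l$, and set
\[
\qml=x_*/\psi(x_*)^{l-1}.
\]
We need the following standard facts, and include their proof.

\begin{proposition}\label{prop:thr}
If $q<\qml$ then $\mu(\bar x)<l$, and if $q>\qml$ then $\mu(\bar x)>l$. Moreover,
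\[
\qp\le\frac{e\log r}{r-1}\qquad\text{and}\qquad \qml\ge\frac lr\big(1-(l-1)e^{2-l}\big).
\]
\end{proposition}

\begin{proof}
For $x_*\le x<1$, let $J$ be binomial with parameters $r-1$ and $x$, conditioned to be positive. Then $J+1$ is the size-biased version of $Z_x$ given $Z_x\ge2$, so $\Ex J>\mu(x)-1\ge l-1$. The law of $J$ is log-concave, so its hazard rate is nondecreasing and $\Ex J\le1/\Pb[J=1]$. Therefore
\[
x\,\frac{d}{dx}\log\frac{x}{\psi(x)^{l-1}}=1-(l-1)\Pb[J=1]>0.
\]
Thus, for $q<\qml$, the recursion~\eqref{eq:de} has no fixed point in $[x_*,1]$. For $q>\qml$ we have $q\psi(x_*)^{l-1}>x_*$, so it has a fixed point above $x_*$.

The bound on $\qp$ follows by taking $x=\log r/(r-1)$. For the last bound, conditioning on the position of the second success gives $\mu(x)\le2+(r-2)x$. Hence $s=(r-1)x_*\ge l-2$, and $\Pb[Z_{x_*}\le1]\le(1+s)e^{-s}\le(l-1)e^{2-l}$. Finally, $\qml\ge x_*\ge\frac lr\Pb[Z_{x_*}\ge2]$ by~\eqref{eq:mu}.
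\end{proof}

\section{Decoding without peeling: Optimization up to the ML threshold}\label{sec:main}

\subsection{Encoding and decoding in each step}

We want a systematic encoder, so that the gradient can be read off the codeword. We also want it to have bounded norm. Both are available at a small loss in rate, by the following case of the restricted invertibility theorem of Spielman and Srivastava~\cite{SS}. If $P$ is an orthogonal projection of rank $k_0$ on $\R^N$ and $0<\eta<1$, then for each $k\le(1-\eta)^2k_0$ there is a set $\mathcal I$ of $k$ indices with $P_{\mathcal I,\mathcal I}\succeq\eta^2k_0/N$.

\begin{scheme}[Moment encoding with least-squares decoding]\label{sch:main}
Fix $\epsilon>0$ and $\eta\in(0,1)$. Let $k\le(1-\eta)^2(1-l/r)N$ and $\kappa=(\log N)^{\alpha+\epsilon}$.
\begin{itemize}[leftmargin=*]
\item Let $P$ project onto $\ker H$, choose $\mathcal I$ as above, and encode with $G=P_{[N],\mathcal I}P_{\mathcal I,\mathcal I}^{-1}$. The columns of $G$ are codewords, and its rows in $\mathcal I$ form the identity. Since $G^TG=P_{\mathcal I,\mathcal I}^{-1}$, we have $\|G\|\le\eta^{-1}(1-l/r)^{-1/2}$.
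\item In each step, the master runs $D$ Chebyshev iterations, starting from zero, on the system
\[
L\zv=-H_E^TH_S(\cv_S+\xiv),\qquad L=H_E^TH_E.
\]
The iteration is tuned to the interval $[r^2/\kappa^2,r^2]$.
\item The master forms $\hat\cv$ by placing the last iterate in the positions $E$ and the responses in the positions $S$. It sets $\hat\gv=\hat\cv_{\mathcal I}$ and updates $\tv_t=P_\Theta(\tv_{t-1}-\hat\gv/\|M\|)$, where $P_\Theta$ is the projection onto $\Theta$.
\end{itemize}
\end{scheme}

One iteration multiplies by $H_E$ and by $H_E^T$. It is thus a round of linear message passing on $\Tc$, and costs $O(N)$ operations. If the spectrum of $L$ lies in the stated interval, the last iterate is $(I-\Pi_D(L))$ times the exact solution. Here $\Pi_D$ is a rescaled Chebyshev polynomial, and on that interval
\begin{equation}\label{eq:cheb}
|\Pi_D|\le\min\{1,\,2e^{-2D/\kappa}\};
\end{equation}
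see~\cite[Chapter 12]{Saad}. The task is therefore to bound the least eigenvalue of $L$.

\subsection{A variance recursion that passes the peeling threshold}\label{sec:var}

For a family $u=(u_{i\to a})$ of numbers in $[0,\infty]$, one for each edge, define
\[
p_{a\to i}(u)=\frac1{1+\sum_{j\in\partial a\setminus i}u_{j\to a}},\qquad
\Phi(u)_{i\to a}=\frac{1}{\sum_{b\in\partial i\setminus a}p_{b\to i}(u)}\quad(i\in E),
\]
and $\Phi(u)_{i\to a}=0$ for $i\notin E$. One may think of $u$ as error variances. A check adds the variances of its inputs and one unit of noise, and a variable takes the best weighted average of its inputs. The map $\Phi$ is monotone, and $\Phi(su)\le s\Phi(u)$ for $s\ge1$. For an inflation factor $\gamma>1$, we study the increasing sequence
\begin{equation}\label{eq:rec}
v^{(0)}=0,\qquad v^{(t+1)}=\gamma\,\Phi(v^{(t)}).
\end{equation}

\begin{remark}
If the recursion is started from infinity on $E$, its infinite entries are exactly the erasure messages of the peeling decoder. Starting from zero is what allows it to go further.
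\end{remark}

We first work on the infinite $(l,r)$-regular tree, with independent erasures of probability $q$. Let $v=\lim_t v^{(t)}$. Then $v=\gamma\Phi(v)$, and the messages entering any vertex are independent and identically distributed.

\begin{lemma}\label{lem:finite}
Let $q<\qml$ and $1<\gamma<l/\mu(\bar x)$. On the infinite tree, $v$ is finite almost surely.
\end{lemma}

\begin{proof}
We have $v_{i\to a}=\infty$ exactly when $i\in E$ and every $b\in\partial i\setminus a$ receives an infinite message from a variable other than $i$. So $x=\Pb[v_{i\to a}=\infty]$ is a fixed point of~\eqref{eq:de}, and $x\le\bar x$. Suppose that $x>0$.

Call a variable $i$ \emph{stuck} if $i\in E$ and $p_{a\to i}(v)=0$ for all $a\in\partial i$. This has probability $q\psi(x)^l=x\psi(x)$. Call a check \emph{stuck} if it receives at least two infinite messages. This has probability $\Pb[Z_x\ge2]$. If $a$ is stuck and $v_{i\to a}=\infty$, then $i$ is stuck. We compare the two probabilities by counting along edges.

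For $\tau>0$, add $\tau$ to the denominator in the definition of $\Phi$, and let $v^\tau\le\gamma/\tau$ be the limit of the resulting recursion~\eqref{eq:rec}. Its iterates increase with $t$, and each of them increases to $v^{(t)}$ as $\tau\downarrow0$. Interchanging the two suprema shows that $v^\tau\uparrow v$. Put
\[
\phi^\tau_{ia}=\frac{v^\tau_{i\to a}}{1+\sum_{j\in\partial a}v^\tau_{j\to a}}.
\]
For $i\in E$, write $p_b=p_{b\to i}(v^\tau)$. The fixed-point equation for $v^\tau$ gives
\[
\phi^\tau_{ia}=\frac{v^\tau_{i\to a}p_a}{1+v^\tau_{i\to a}p_a}
=\frac{\gamma p_a}{\tau+\sum_{b\in\partial i\setminus a}p_b+\gamma p_a}
\le\frac{\gamma p_a}{\sum_{b\in\partial i}p_b}.
\]
Hence $\sum_{a\in\partial i}\phi^\tau_{ia}\le\gamma$. On the other hand, at a stuck check $a$, the sum of $\phi^\tau_{ia}$ over its stuck neighbors tends to $1$ as $\tau\downarrow0$.

By symmetry, $\pi_\tau=\Ex[\phi^\tau_{ia}\one\{i\text{ is stuck}\}]$ is the same for every edge. Summing at a variable, and using Fatou's lemma at a check, we get
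\[
l\pi_\tau\le\gamma\,x\psi(x),\qquad
\liminf_{\tau\downarrow0}r\pi_\tau\ge\Pb[Z_x\ge2]=\frac{r\,x\psi(x)}{\mu(x)}.
\]
Thus $\gamma\ge l/\mu(x)\ge l/\mu(\bar x)$, a contradiction.
\end{proof}

By Proposition~\ref{prop:thr}, the range of $\gamma$ in the lemma is not empty. The next lemma turns finiteness into a tail bound. This is where the exponent $\alpha$ appears.

\begin{lemma}\label{lem:tail}
Let $q<\qml$ and $1<\beta<1/(2\alpha)$. If $\gamma>1$ is close enough to $1$, then on the infinite tree $\Ex\exp(c\,v_{i\to a}^\beta)\le2$ for some $c>0$.
\end{lemma}

\begin{proof}
Write $V=v_{i\to a}$, and put $s_b=1+\sum_{j\in\partial b\setminus i}v_{j\to b}$ for $b\in\partial i\setminus a$. The $d=(l-1)(r-1)$ messages in these sums are independent copies $V_1,\dots,V_d$ of $V$.

We have $V\le\gamma\min_bs_b$, and there are at least two checks $b$. So $F(t)=\Pb[V>t]$ satisfies $F(\gamma rt)\le(rF(t))^2$ for $t\ge1$. By Lemma~\ref{lem:finite}, there is $t_0\ge1$ with $r^2F(t_0)\le1/2$. Then $r^2F((\gamma r)^nt_0)\le2^{-2^n}$ for all $n$, and so all moments of $V$ are finite.

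The power mean inequality gives
\[
V^\beta\le\gamma^\beta(l-1)^{-\beta-1}\sum_bs_b^\beta,\qquad
s_b^\beta\le C+\gamma(r-1)^{\beta-1}\sum_{j\in\partial b\setminus i}v_{j\to b}^\beta,
\]
where the second bound also uses $(1+s)^\beta\le C+\gamma s^\beta$. Therefore, for a constant $C_1$,
\[
V^\beta\le\rho\,(C_1+V_1^\beta+\dots+V_d^\beta),\qquad
\rho=\gamma^{\beta+1}\frac{(r-1)^{\beta-1}}{(l-1)^{\beta+1}}.
\]
The condition $\beta<1/(2\alpha)$ says exactly that the fraction is less than $1$. So $\rho<1$ when $\gamma$ is close to $1$. With $m_n=\Ex[V^{\beta n}]/n!$, the multinomial theorem yields
\[
m_n\le\rho^n\sum_{n_0+\dots+n_d=n}\frac{C_1^{n_0}}{n_0!}\,m_{n_1}\cdots m_{n_d}.
\]
The sum has at most $(n+1)^d$ terms. Choose $n_*$ such that $\rho^n(n+1)^d<1$ for $n\ge n_*$, and $C_2\ge C_1$ such that $m_n\le C_2^n$ for $n<n_*$. Suppose that $n\ge n_*$ and that this bound holds for all smaller indices. Then each term is at most $\max\{m_n,C_2^n\}$. Hence $m_n<\max\{m_n,C_2^n\}$, which forces $m_n\le C_2^n$. The claim follows with $c=1/(2C_2)$.
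\end{proof}

We now return to finite graphs. Say that a Tanner graph without isolated variables is \emph{$\lambda$-certified} if there are numbers $0<u_{i\to a}<\infty$ such that, for every edge,
\begin{equation}\label{eq:cert}
\sum_{b\in\partial i\setminus a}p_{b\to i}(u)\ge\lambda+\frac1{u_{i\to a}}.
\end{equation}
Let $\Tc_E$ be the graph obtained from $\Tc$ by deleting the variables in $S$.

\begin{lemma}\label{lem:cert}
Let Assumptions~\ref{as:strag} and~\ref{as:code} hold, let $q,\beta,\gamma$ be as in Lemma~\ref{lem:tail}, and fix $A>0$. With probability at least $1-N^{-A}$ over $E$, the graph $\Tc_E$ is $\lambda$-certified with $\lambda=c(\log N)^{-1/\beta}$. The certificate satisfies $u\le v^{(h)}$, where $h=\lceil\sqrt{\log N}\rceil$ and $v^{(h)}$ is computed on $\Tc$.
\end{lemma}

\begin{proof}
Call $i\to a$ \emph{clean} if the non-backtracking walks from $i$ of length at most $2h$ whose first step is not to $a$ have distinct endpoints. In that case $v^{(h)}_{i\to a}$ has the same law as on the infinite tree. By Lemma~\ref{lem:tail} and a union bound, with probability at least $1-N^{-A}$ all clean messages are at most $K_0=C(\log N)^{1/\beta}$. Assume that this holds.

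If $i\to a$ is not clean, the ball of radius $g$ around $i$ consists of one cycle $O$ with trees attached. The rest of this paragraph takes place within distance four of $i$. By monotonicity,
\begin{equation}\label{eq:min}
v^{(h)}_{j\to a'}\le\gamma\Big(1+\sum_{j'\in\partial b\setminus j}v^{(h)}_{j'\to b}\Big)
\qquad\text{for each }b\in\partial j\setminus a'.
\end{equation}
Call $j\to a'$ \emph{exceptional} if $j\in O$ and $a'\notin O$. If it is not exceptional, then, because $l\ge3$, some $b\in\partial j\setminus a'$ is farther from $O$ than $j$ is. For this $b$, the messages on the right of~\eqref{eq:min} come from an attached tree, and they are clean because $2h+4\le g$. So $v^{(h)}_{j\to a'}\le\gamma rK_0$. If $i\to a$ is exceptional, apply~\eqref{eq:min} with $b\in O$, and note that no message into $b$ is exceptional. In all cases, $v^{(h)}_{i\to a}\le K:=(\gamma r)^2K_0$.

It remains to turn the first $h$ iterates into a single family satisfying~\eqref{eq:cert}. Put $s=\sqrt\gamma$ and define, coordinate by coordinate,
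\[
u=\min_{1\le t\le h}s^{h-t}v^{(t)}\le v^{(h)}\le K.
\]
For $i\in E$, the term $t=1$ equals $s^{h-1}\gamma/(l-1)>K$. So this term can be omitted from the minimum. For $1\le t<h$,
\[
\gamma\Phi(u)\le s^{h-t}\gamma\Phi(v^{(t)})=s\cdot s^{h-(t+1)}v^{(t+1)}.
\]
Taking the minimum over $t$ gives $s\Phi(u)\le u$. On the edges of $\Tc_E$, this says that the left side of~\eqref{eq:cert} is at least $s/u_{i\to a}$. Hence~\eqref{eq:cert} holds with $\lambda=(s-1)/K$.
\end{proof}

\subsection{From the covering tree to the signed graph}\label{sec:transfer}

A certificate gives a spectral gap on the universal covering tree. To carry the gap to the finite graph, we must control the closed walks whose signs do not average to zero. Call a walk \emph{even} if it uses every edge an even number of times. Given weights $w_e\ge0$ on the undirected edges, let $W(\omega)$ be the product of the weights along a walk $\omega$.

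\begin{lemma}\label{lem:walks}
Consider a weighted graph in which every ball of radius $g$ has at most one cycle. Suppose that $\sum_\omega W(\omega)^2\le Q$, where $Q\ge1$, whenever the sum is over the non-backtracking walks from a given vertex. Let $2\le g\le n\le2^g$. Then the even non-backtracking walks of length at most $2n$ from a vertex $i$ to itself have total weight at most $(nQ)^{O(\chi)}$, where $\chi=(n/g)\log n$.
\end{lemma}

\begin{proof}
Let $\omega$ be such a walk of positive length, and let $U$ be the graph that it traces. It has $e(U)\le n$ edges and $|U|\le n+1$ vertices.

We first show that $e(U)-|U|=O(\chi)$. Put $\nu=(n+1)^{1/g}-1=O(\log n/g)$. Grow a ball in $U$ until the number of edges leaving it is at most $\nu(1+e')$, where $e'$ counts the edges inside it. This happens before radius $g$, since otherwise $1+e'$ would exceed $(1+\nu)^g=n+1$. Delete the ball and repeat. Each deleted ball has at most one cycle, and so has no more edges than vertices. Thus $e(U)-|U|\le\nu(|U|+e(U))=O(\chi)$.

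Every vertex of $U$ other than $i$ has degree at least two. Mark $i$ and all vertices of degree at least three. Since $\sum_{o\in U}(\deg o-2)=2(e(U)-|U|)$, the marked vertices split the edges of $U$ into $J=O(\chi)$ chains. The walk does not backtrack, so it traverses whole chains.

Label a step $1$, $2$ or $3$ according to whether it is the first, the second or a later use of its edge. The label is constant during the traversal of a chain. Exactly $J$ traversals have label $1$ and exactly $J$ have label $2$. So $\omega$ consists of at most $4J+1$ maximal runs with a constant label. Each run has weight at most $\sqrt Q$. Each edge of $U$ appears once with label $1$ and once with label $2$, and therefore
\begin{equation}\label{eq:runs}
W(\omega)\le Q^{O(\chi)}\prod_{\text{runs }\omega'\text{ with label }1}W(\omega')^2.
\end{equation}

Cut the runs with labels $2$ and $3$ into pieces of length at most $g$, and regard each run with label $1$ as one piece. This gives $O(\chi)$ pieces. Record the label and the length of every piece. For a piece with label $2$ or $3$, also record a time, no later than its start, at which the walk was at its final vertex. There are $n^{O(\chi)}$ possible records.

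Fix a record, and sum the product in~\eqref{eq:runs} one piece at a time, from the last to the first. Given the earlier pieces, a piece with label $1$ contributes a factor of at most $Q$. Any other piece has known endpoints and a known length, and lies in a ball with at most one cycle. There are at most two such non-backtracking walks, one for each direction around the cycle. Each record therefore contributes at most $(2Q)^{O(\chi)}$.
\end{proof}

\begin{proposition}\label{prop:transfer}
Fix $\epsilon_0,A>0$. Let $\Fc$ be a Tanner graph with at most $N$ variables, degrees at most $r$, and at most one cycle in each ball of radius $g=\lceil c_0\log N\rceil$. Suppose that $\Fc$ is $\lambda$-certified, where $(\log N)^{-1+\epsilon_0}\le\lambda\le1$. If $H_\Fc$ has independent uniform signs on the edges of $\Fc$, then
\[
\Pb\big[\smin(H_\Fc)^2\le\lambda/4\big]\le N^{-A}.
\]
\end{proposition}

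\begin{proof}
\emph{The covering tree.} Take the universal covering tree of a component of $\Fc$, and lift the certificate to it. Let $\tilde H$ be its matrix with all signs positive, and put $\tilde L=\tilde H^T\tilde H$ and $\Lambda=r^2$. A \emph{branch} is a component that remains after one vertex is deleted. For the branch that contains the variable $i$ after its neighbor $a$ is deleted, define
\[
\mathcal Q_{i\to a}(\zv)=\sum_{b}\Big(\sum_{j\in\partial b}z_j\Big)^2-\lambda\sum_jz_j^2,
\]
where the sums run over the checks and variables of the branch. We claim that for finitely supported $\zv$,
\begin{equation}\label{eq:hardy}
\mathcal Q_{i\to a}(\zv)\ge z_i^2/u_{i\to a}.
\end{equation}
This is clear if $\zv$ vanishes on the branch, and we use induction on the depth of its support. For $b\in\partial i\setminus a$, the Cauchy--Schwarz inequality gives
\[
\Big(z_i+\sum_{j\in\partial b\setminus i}z_j\Big)^2+\sum_{j\in\partial b\setminus i}\frac{z_j^2}{u_{j\to b}}\ge p_{b\to i}(u)\,z_i^2.
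\]
Summing over $b$, subtracting $\lambda z_i^2$ and using~\eqref{eq:cert} proves the claim. The whole tree, or a branch rooted at a check, consists of one check together with branches of the type just treated. So $\tilde L$, and the corresponding operator on every branch, has its spectrum in $[\lambda,\Lambda]$.

\emph{Edge weights.} Let $\zeta$ lie on the complex circle $|\zeta-\Lambda|=\Lambda-\lambda/2$. This circle encloses $[\lambda,\Lambda]$ and stays at distance at least $\lambda/2$ from it. Consider the operator
\[
\Kc=\begin{pmatrix}-\zeta I&\tilde H^T\\ \tilde H&-I\end{pmatrix}
\]
on the vertices of the tree. Eliminating the checks shows that it has an inverse $\Gamma$ with $\|\Gamma\|\le C/\lambda$, whose variable block is $(\tilde L-\zeta)^{-1}$. The matrix $\Gamma$ is symmetric. The same norm bound holds for the inverse $\Gamma^{(o)}$ obtained after deleting any vertex $o$. The Schur complement formulas read
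\[
\frac1{\Gamma(o,o)}=\Kc(o,o)-\sum_{o'\in\partial o}\Gamma^{(o)}(o',o'),\qquad
\Gamma(x,y)=\Gamma^{(o)}(x,y)+\frac{\Gamma(x,o)\Gamma(o,y)}{\Gamma(o,o)}.
\]
The first gives $|\Gamma(o,o)|\ge c\lambda$. In the second, $\Gamma^{(o)}(x,y)=0$ whenever $o$ separates $x$ from $y$. Consequently the quantity
\[
\frac{|\Gamma(x,y)|}{\sqrt{|\Gamma(x,x)\Gamma(y,y)|}}
\]
is the product of its values on the edges of the path from $x$ to $y$. These values are invariant under deck transformations, so they define weights $w_e$ on $\Fc$. The non-backtracking walks $\omega$ from a vertex of $\Fc$ correspond bijectively to the endpoints $y$ of their lifts from a fixed $x$. Since $\sum_y|\Gamma(x,y)|^2\le\|\Gamma\|^2$, we obtain
\begin{equation}\label{eq:weights}
\sum_\omega W(\omega)^2\le C\lambda^{-4},\qquad |\Gamma(x,y)|\le\frac C\lambda\,W(\omega).
\end{equation}

\emph{The trace.} Let $n=\lceil(\log N)^2\rceil$ and $f(s)=(1-s/\Lambda)^n$. Expand $f(H_\Fc^TH_\Fc)_{ii}$ as a sum over closed walks, and lift them from a fixed lift $x$ of $i$. Removing a backtrack does not change the product of the signs along a walk. Hence
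\[
f(H_\Fc^TH_\Fc)_{ii}=\sum_\omega\operatorname{sign}(\omega)\,f(\tilde L)(x,y_\omega),
\]
where $\omega$ ranges over the non-backtracking walks from $i$ to $i$ of length at most $2n$, and $y_\omega$ is the endpoint of the lift. Taking expectations leaves only the even walks.

Now write $f(\tilde L)$ by Cauchy's formula on the circle above, where $|f|=(1-\lambda/(2\Lambda))^n$. For each $\zeta$, apply~\eqref{eq:weights} and Lemma~\ref{lem:walks}. Here $\chi=O(\log N\log\log N)$ and $\log(nQ)=O(\log\log N)$. Summing over $i$ gives
\[
\Ex\tr f(H_\Fc^TH_\Fc)\le\Big(1-\frac\lambda{2\Lambda}\Big)^n\exp\big(O(\log N\,(\log\log N)^2)\big).
\]
The function $f$ is nonnegative on $[0,\Lambda]$. So an eigenvalue in $[0,\lambda/4]$ makes the trace at least $(1-\lambda/(4\Lambda))^n$. By Markov's inequality, this has probability at most
\[
\exp\Big(-\frac{n\lambda}{4\Lambda}+O\big(\log N\,(\log\log N)^2\big)\Big).
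\]
This is at most $N^{-A}$, because $n\lambda\ge(\log N)^{1+\epsilon_0}$.
\end{proof}

\subsection{Recovery of the gradient in every step}

We can now prove the main result. The exponent $\alpha$ is defined in~\eqref{eq:alpha}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:strag} and~\ref{as:code} hold, fix $\epsilon,A>0$, and let $N$ be sufficiently large.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $q<\qml$, there is an event $\Ec$, of probability at least $1-N^{-A}$ over the signs and the stragglers, on which
\[
r(\log N)^{-\alpha-\epsilon}\le\smin(H_E)\le C(\log N)^{-\alpha}.
\]
Moreover, $\Ex\big[\tr(H_E^TH_E)^{-1}\mid\Ec\big]=O(N)$.
\item If $q>\qml$, then with probability $1-O(1/N)$ over the stragglers, $\dim\ker H_E\ge cN$ for every choice of numbers on the edges of $\Tc$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound in (a).} Choose $\beta\in(1,1/(2\alpha))$ with $1/\beta<2\alpha+\epsilon$. By Lemma~\ref{lem:cert}, with probability at least $1-N^{-A-1}$ the graph $\Tc_E$ is $\lambda$-certified with $\lambda=c(\log N)^{-1/\beta}$. This event does not involve the signs. Since $\beta>1$, Proposition~\ref{prop:transfer} applies conditionally on $E$. It gives $\smin(H_E)\ge\sqrt\lambda/2$, except with probability $N^{-A-1}$. For large $N$, this exceeds $r(\log N)^{-\alpha-\epsilon}$.

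\emph{Upper bound in (a).} Put $d=(l-1)(r-1)$, and let $t$ be the largest integer with $q^{3d^t}\ge N^{-1/2}$. Then $d^t=\Theta(\log N)$. A ball of radius $2t+1$ around a variable contains at most $3d^t$ variables. By Lemma~\ref{lem:few} and a greedy choice, there are $N^{1-o(1)}$ disjoint such balls that are trees. Except with probability $\exp(-N^{1/2-o(1)})$, all variables in one of them are erased.

On that ball, give the variables at depth $2j$ the magnitude $(r-1)^{-j}$, for $0\le j\le t$. Choose their signs, from the root outwards, so that all checks at depth less than $2t$ are satisfied. The resulting vector $\zv$ is supported in $E$ and has $\|\zv\|\ge1$. Only the $ld^t$ checks at depth $2t+1$ are violated, so
\[
\|H\zv\|^2=l\,d^t(r-1)^{-2t}=l\,d^{-2\alpha t}=O\big((\log N)^{-2\alpha}\big).
\]
Let $\Ec$ be the intersection of the three events used so far.

\emph{The trace bound.} On $\Ec$, the matrix $L=H_E^TH_E$ has its spectrum in $[\lambda/4,\Lambda]$, where $\Lambda=r^2$. Truncating the series $L^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-L/\Lambda)^j$ after $s=O(\lambda^{-1}\log(1/\lambda))=o(\log N)$ terms leaves an error of norm at most $1$. Suppose that $i\in E$ and that the ball of radius $2(s+h)$ around $i$ in $\Tc$ is a tree, with $h$ as in Lemma~\ref{lem:cert}. Then the $(i,i)$ entry of the truncated series is the same as on the covering tree of $\Tc_E$. For any $a\in\partial i$, inequality~\eqref{eq:hardy} gives
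\[
(L^{-1})_{ii}\le1+\tilde L^{-1}(i,i)
=1+\sup_{\zv\ne0}\frac{z_i^2}{\langle\zv,\tilde L\zv\rangle}
\le1+u_{i\to a}\le1+v^{(h)}_{i\to a}.
\]
The last message is clean, so its expectation is bounded by Lemma~\ref{lem:tail}. By Lemma~\ref{lem:few}, there are $N^{1-\Omega(1)}$ other variables, and each contributes at most $4/\lambda$ to the trace.

\emph{Part (b).} Define the peeling messages by
\[
\sigma^0_{i\to a}=\one\{i\in E\},\qquad
\sigma^t_{a\to i}=\max_{j\in\partial a\setminus i}\sigma^t_{j\to a},\qquad
\sigma^{t+1}_{i\to a}=\one\{i\in E\}\prod_{b\in\partial i\setminus a}\sigma^t_{b\to i}.
\]
They are nonincreasing in $t$. Let $E_t$ be the set of $i\in E$ with $\sigma^t_{a\to i}=1$ for all $a\in\partial i$. Let $Y_t$ be the set of checks $a$ with $\sigma^t_{j\to a}=1$ for at least two $j$. Every neighbor of $E_t$ lies in $Y_t$. So $\dim\ker H_E\ge|E_t|-|Y_t|$, whatever the edge values are. For fixed $t$, Lemma~\ref{lem:few} and~\eqref{eq:de} give
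\[
\frac1N\,\Ex\big[|E_t|-|Y_t|\big]=q\psi(x_t)^l-\frac lr\Pb[Z_{x_t}\ge2]+o(1).
\]
As $t\to\infty$, the main term tends to $\bar x\psi(\bar x)(1-l/\mu(\bar x))$, which is positive by Proposition~\ref{prop:thr}. Fix $t$ for which the main term is positive. The variable $|E_t|-|Y_t|$ is a sum of $O(N)$ bounded terms, each independent of all but $O(1)$ others. Its variance is thus $O(N)$, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:decode}
Let Assumptions~\ref{as:strag} and~\ref{as:code} hold with $q<\qml$. Fix $\epsilon,A>0$, put $\kappa=(\log N)^{\alpha+\epsilon}$, and let $N$ be sufficiently large. With probability at least $1-N^{-A}$ over the signs and the stragglers, both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\cv\in\ker H$, every $\xiv$ and every $D\ge1$, the decoder of Scheme~\ref{sch:main} uses $O(ND)$ exact arithmetic operations and returns $\hat\cv$ with
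\[
\|\hat\cv-\cv\|\le2e^{-2D/\kappa}\|\cv\|+3\kappa\|\xiv\|.
\]
\item For every decoder, linear or not, there are $\cv\in\ker H$ and $\xiv\ne0$ on which its error is at least $c(\log N)^\alpha\|\xiv\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event $\Ec$ of Theorem~\ref{thm:main}, taken with $A+1$ in place of $A$.

(a) The spectrum of $L$ lies in $[r^2/\kappa^2,r^2]$. Since $H_E\cv_E+H_S\cv_S=0$, the exact solution of the system in Scheme~\ref{sch:main} is $\cv_E+\mathbf e$, where $\mathbf e=-L^{-1}H_E^TH_S\xiv$. We have $\|\mathbf e\|\le r\|\xiv\|/\smin(H_E)\le\kappa\|\xiv\|$. Thus
\[
\hat\cv_E-\cv_E=-\Pi_D(L)\cv_E+(I-\Pi_D(L))\mathbf e,\qquad \hat\cv_S-\cv_S=\xiv,
\]
and~\eqref{eq:cheb} gives the bound.

(b) Exchange the roles of the variables and the checks in $\Tc$. The constant family $u=2$ certifies the resulting graph with $\lambda=1/(4l-2)$, because $(r-1)/(2l-1)\ge\frac12+\frac1{4l-2}$. By Proposition~\ref{prop:transfer}, $HH^T\succeq\lambda/4$, except with probability $N^{-A-1}$. Let $\zv$ be a unit vector supported in $E$ with $\|H\zv\|\le C(\log N)^{-\alpha}$. Then $\cv=\zv-H^T(HH^T)^{-1}H\zv$ is a codeword with $\|\cv\|\ge1/2$ and $\|\cv_S\|=O((\log N)^{-\alpha})$. Also $\cv_S\neq0$, since $H_E$ is injective. The all-zero response arises both from $\cv$ with noise $-\cv_S$ and from $-\cv$ with noise $\cv_S$. Any decoder has error at least $1/2$ in one of these cases.
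\end{proof}

\begin{remark}
The factor $\kappa$ concerns worst-case noise. Suppose that $\xiv$ is independent of $H$ and $E$, and has centered, uncorrelated entries of variance $s^2$. Then the trace bound of Theorem~\ref{thm:main} gives $\Ex[\|\mathbf e\|^2\mid\Ec]=O(Ns^2)$. Such noise is amplified by only a constant factor in mean square.
\end{remark}

\paragraph{Convergence analysis of Scheme~\ref{sch:main}.}
The signs are drawn once and used in every step. Since Theorem~\ref{thm:decode}(a) holds for all codewords at once, the dependence of the iterates on the code causes no difficulty.\begin{theorem}\label{thm:gd}
Under the hypotheses of Theorem~\ref{thm:decode}, the following holds for all but a fraction $N^{-A}$ of the sign choices. Suppose that $\Theta$ is closed and convex with diameter $R$, that $\|\nabla\Lc\|\le B$ on $\Theta$, and that $\|\xiv\|\le\nu$ in every step. Let $\tv^*$ minimize $\Lc$ on $\Theta$, and let $\tv_0\in\Theta$. Then, with probability at least $1-TN^{-A}$, the average $\bar\tv_T$ of the iterates $\tv_1,\dots,\tv_T$ of Scheme~\ref{sch:main} satisfies
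\[
\Lc(\bar\tv_T)-\Lc(\tv^*)\le\frac{\|M\|R^2}{2T}+R\big(2e^{-2D/\kappa}\|G\|B+3\kappa\nu\big).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:decode} with $2A$ in place of $A$. By Markov's inequality, for all but a fraction $N^{-A}$ of the sign choices, each step fails with probability at most $N^{-A}$. If no step fails, then in every step
\[
\|\hat\gv-\nabla\Lc(\tv_{t-1})\|\le\Delta:=2e^{-2D/\kappa}\|G\|B+3\kappa\nu.
\]
Smoothness and convexity give
\[
\Lc(\tv_t)-\Lc(\tv^*)\le\langle\nabla\Lc(\tv_{t-1}),\tv_t-\tv^*\rangle+\tfrac12\|M\|\,\|\tv_t-\tv_{t-1}\|^2.
\]
The optimality condition for the projection gives
\[
\langle\hat\gv,\tv_t-\tv^*\rangle\le\tfrac12\|M\|\big(\|\tv_{t-1}-\tv^*\|^2-\|\tv_t-\tv^*\|^2-\|\tv_t-\tv_{t-1}\|^2\big).
\]
The two inner products differ by at most $R\Delta$. Summing over $t$ and using convexity once more proves the theorem.
\end{proof}

For comparison, the bound in~\cite{MRM} is $RB/((1-q_D)\sqrt T)$ in expectation, for noiseless responses. There $q_D$ is the fraction of coordinates left unrecovered by $D$ rounds of peeling, and it stays bounded away from zero when $q>\qp$.

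\section{Numerical values}\label{sec:num}

Table~\ref{tab:values} lists the thresholds and the exponent for three codes of design rate $1/2$. The entries are values of the formulas above; we report no experiments. Raising the degrees makes peeling worse, whereas it improves both the threshold and the exponent of Scheme~\ref{sch:main}. By Proposition~\ref{prop:thr}, column weight $O(\log(1/\delta))$ brings $\qml$ within $\delta$ of the capacity limit $l/r$.

\begin{table}[ht]
\centering
\caption{Thresholds and noise exponents at design rate $1/2$}\label{tab:values}
\begin{tabular}{cccc}
\toprule
$(l,r)$ & $\qp$ & $\qml$ & $\alpha$\\
\midrule
$(3,6)$ & $0.429$ & $0.488$ & $0.199$\\
$(4,8)$ & $0.383$ & $0.498$ & $0.139$\\
$(5,10)$ & $0.342$ & $0.499$ & $0.113$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Conclusion and future directions.}
For randomly signed regular LDPC codes with few short cycles, and for independent erasures, fast and stable decoding over the reals is possible at every erasure rate below the ML threshold. Our results are asymptotic, and we have not tracked how their constants grow as $q$ approaches $\qml$. The proof uses the random signs, so it does not cover matrices whose nonzero entries all equal $1$. It is also open whether a preconditioner can reduce the number of rounds per digit to a constant.

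\begin{thebibliography}{99}
\small

\bibitem{Boch}
I.~E. Bocharova, B.~D. Kudryashov, V.~Skachek, E.~Rosnes, and {\O}.~Ytrehus.
ML and near-ML decoding of LDPC codes over the BEC: Bounds and decoding algorithms.
arXiv:1709.01455, 2017.

\bibitem{BC}
C.~Bordenave and B.~Collins.
Eigenvalues of random lifts and polynomials of random permutation matrices.
\emph{Annals of Mathematics}, 190(3), 2019.

\bibitem{BLS1}
C.~Bordenave, M.~Lelarge, and J.~Salez.
The rank of diluted random graphs.
\emph{Annals of Probability}, 39(3), 2011.

\bibitem{BLS2}
C.~Bordenave, M.~Lelarge, and J.~Salez.
Matchings on infinite graphs.
\emph{Probability Theory and Related Fields}, 157, 2013.

\bibitem{BDH}
G.~Brito, I.~Dumitriu, and K.~D. Harris.
Spectral gap in random bipartite biregular graphs and applications.
\emph{Combinatorics, Probability and Computing}, 31(2), 2022.

\bibitem{BM}
D.~Burshtein and G.~Miller.
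An efficient maximum-likelihood decoding of LDPC codes over the binary erasure channel.
\emph{IEEE Transactions on Information Theory}, 50(11), 2004.

\bibitem{CGH}
A.~Coja-Oghlan, P.~Gao, M.~Hahn-Klimroth, J.~Lee, N.~M\"uller, and M.~Rolvien.
The full rank condition for sparse random matrices.
arXiv:2112.14090.

\bibitem{DZ}
I.~Dumitriu and Y.~Zhu.
Extreme singular values of inhomogeneous sparse random rectangular matrices.
\emph{Bernoulli}, 30(4), 2024.

\bibitem{GMM}
V.~Guruswami, P.~Manohar, and J.~Mosheiff.
$\ell_p$-spread and restricted isometry properties of sparse random matrices.
arXiv:2108.13578, 2021.

\bibitem{KRU}
S.~Kudekar, T.~Richardson, and R.~Urbanke.
Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC.
\emph{IEEE Transactions on Information Theory}, 57(2), 2011.

\bibitem{Lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran.
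Speeding up distributed machine learning using codes.
\emph{IEEE Transactions on Information Theory}, 64(3), 2018.

\bibitem{LMSS}
M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman.
Efficient erasure correcting codes.
\emph{IEEE Transactions on Information Theory}, 47(2), 2001.

\bibitem{MRM}
R.~K. Maity, A.~S. Rawat, and A.~Mazumdar.
Robust gradient descent via moment encoding with LDPC codes.
arXiv:1805.08327, 2018.

\bibitem{MMU}
C.~M\'easson, A.~Montanari, and R.~Urbanke.
Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding.
\emph{IEEE Transactions on Information Theory}, 54(12), 2008.

\bibitem{MOP}
S.~Mohanty, R.~O'Donnell, and P.~Paredes.
Explicit near-Ramanujan graphs of every degree.
In \emph{Proceedings of the ACM Symposium on Theory of Computing (STOC)}, 2020.

\bibitem{RT}
A.~Ramamoorthy and L.~Tang.
Numerically stable coded matrix computations via circulant and rotation matrix embeddings.
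arXiv:1910.06515, 2019.

\bibitem{MCT}
T.~Richardson and R.~Urbanke.
\emph{Modern Coding Theory}.
Cambridge University Press, 2008.

\bibitem{Saad}
Y.~Saad.
\emph{Iterative Methods for Sparse Linear Systems}.
SIAM, second edition, 2003.

\bibitem{SJM}
M.~Soleymani, M.~V. Jamali, and H.~Mahdavifar.
Coded computing via binary linear codes: Designs and performance limits.
arXiv:2103.01503, 2021.

\bibitem{SS}
D.~Spielman and N.~Srivastava.
An elementary proof of the restricted invertibility theorem.
\emph{Israel Journal of Mathematics}, 190, 2012.

\bibitem{WF}
Y.~Weiss and W.~T. Freeman.
Correctness of belief propagation in Gaussian graphical models of arbitrary topology.
\emph{Neural Computation}, 13(10), 2001.

\bibitem{Wied}
D.~Wiedemann.
Solving sparse linear equations over finite fields.
\emph{IEEE Transactions on Information Theory}, 32(1), 1986.

\end{thebibliography}

\end{document}
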